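\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\e}{\mathrm e}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The Sharp Cost of Fixed Spectral Weights in Quadratic
Barzilai--Borwein Methods via Hidden Components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
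Yang and Yuan showed that, on a strictly convex quadratic, a
Barzilai--Borwein rule with a fixed positive spectral weight $W$
inherits the $R$-linear estimate of BB1 at the cost of a factor
$\sqrt{\kappa_2(W)}$. We determine how far this cost can be lowered.
Over Hessians of condition number $\kappa>1$, weights with
$\kappa_2(W)\le K$, and compatible initial states, the worst gradient
ratio after $k$ steps is
$\bigl((\kappa-1)/(1+\kappa K^{-1/(2k)})\bigr)^k$, up to a factor
polynomial in $\kappa$. At the rate $(\kappa-1)/(\kappa+1)$, the
optimal exponent of $\kappa_2(W)$ for this class is therefore
$\kappa/(2\kappa+2)$. If the factor is deleted, the best rate valid for
all weights and all Hessians with extreme eigenvalues $a,b$ and no
eigenvalue in $(a,\mu)$, where $a<\mu<b$, is exactly
$\max\{1-a/b,\ (b/a-1)^{3/5}(b/\mu-1)^{2/5}\}$. With exactly three
distinct eigenvalues, convergence is $R$-linear uniformly in the
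weight if and only if they satisfy the strict triangle inequality.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Let the gradient method $x_{k+1}=x_k-\alpha_kg_k$ be applied to
\[
  \min_{x\in\R^n} f(x)=\frac12(x-x_*)^TH(x-x_*),
  \qquad H=H^T\succ0,
\]
where $g_k=\nabla f(x_k)$. Throughout, $a<b$ are the extreme
eigenvalues of $H$, $\kappa=b/a$, and
$c_\kappa=(\kappa-1)/(\kappa+1)$. A \emph{spectral weight} is a positive
definite matrix $W=\omega(H)$, and $\kappa_2(W)$ is its condition
number. In terms of $m_k=1/\alpha_k$, the weighted Barzilai--Borwein
(BB) rule is
\begin{equation}\label{eq:orbit}
  g_{k+1}=(I-H/m_k)g_k,
  \qquad
  m_{k+1}=\frac{g_k^TWHg_k}{g_k^TWg_k}.
\end{equation}
It reduces to BB1 for $W=I$ and to BB2 for $W=H$
\cite{BarzilaiBorwein1988}. We call a solution of \eqref{eq:orbit} with
$g_0\ne0$ and arbitrary $m_0\in[a,b]$ a \emph{$W$-orbit}, and put
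$m_{k+1}=b$ if $g_k=0$.

Convergence of BB1 in every dimension is due to Raydan
\cite{Raydan1993}, and $R$-linear convergence to Dai and Liao
\cite{DaiLiao2002}. Li and Sun obtained the factor $1-1/\kappa$
\cite{LiSun2021}, and Yang and Yuan identified $c_\kappa$ as the sharp
asymptotic factor of each fixed weighted rule \cite{YangYuanSharp2026}.
In \cite{YangYuanCone2026} they treated all weights at once. The
$W$-orbits are the nonzero orbits on their cone of compatible gradient
pairs, and the norm of $(g_k,g_{k+1})$ lies between $\norm{g_k}$ and
$\kappa\norm{g_k}$. Their main theorem is thus equivalent to
\begin{equation}\label{eq:estimate}
  \norm{g_k}\le C_H\,\kappa_2(W)^{\theta}\rho^k\norm{g_0}
  \qquad\text{for all $W$, all $W$-orbits, and all $k\ge0$},
\end{equation}
with $\theta=1/2$ and some $\rho=\rho_H<1$. The weight enters through
the conjugacy $g\mapsto W^{1/2}g$ with BB1. Asymptotic factors do not
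detect its cost, because they fix $W$ before $k$ tends to infinity.

This paper determines the possible pairs $(\theta,\rho)$. Estimate
\eqref{eq:estimate} holds for every $H$ of condition number $\kappa$ if
and only if
\begin{equation}\label{eq:frontier}
  \rho\ge\Gamma_\kappa\Bigl(\min\Bigl\{2\theta,\frac{\kappa}{\kappa+1}\Bigr\}\Bigr),
  \qquad
  \Gamma_\kappa(s):=(\kappa-1)\kappa^{-s}s^s(1-s)^{1-s},
\end{equation}
with $0^0=1$. So the exponent $1/2$ can be lowered for each $\kappa$,
but no smaller exponent gives $\rho\le1$ for all $\kappa$. The function
$\Gamma_\kappa$ occurs in \cite[Proposition~4.1]{YangYuanLyapunov2026}
as the worst one-step factor of a monomial in the two endpoint
components. Here it governs the full gradient norm. In the extremal
examples, the weight hides one component from the stepsize rule while
that component grows relative to the others.

For $\theta=0$, \eqref{eq:frontier} gives only the elementary factor
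$\kappa-1$, and a gap above the smallest eigenvalue becomes decisive.
Among Hessians with no eigenvalue in $(a,\mu)$, where $a<\mu<b$, the
best factor with $\theta=0$ is
\begin{equation}\label{eq:rho-hat}
  \widehat\rho:=\max\left\{1-\frac ab,\
  \Bigl(\frac ba-1\Bigr)^{3/5}\Bigl(\frac b\mu-1\Bigr)^{2/5}\right\}.
\end{equation}
The exponents come from the delay. At most three consecutive values
$m_k$, $k\ge1$, can lie below $(a+\mu)/2$, and three such values force
two above it. A self-similar construction sustains this ratio for any
prescribed time.

Section~\ref{sec:recurrences} compares the gradient with the two ends
of the spectrum. Section~\ref{sec:cost} derives the worst-case formula
and \eqref{eq:frontier}. Section~\ref{sec:uniform} proves that
\eqref{eq:rho-hat} is optimal and gives criteria for deleting the weight
factor for an individual Hessian.

\section{Delayed Rayleigh recurrences}\label{sec:recurrences}

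The first lemma uses an induction over spectral bands. This idea goes
back to \cite{Raydan1993,DaiLiao2002} and, in dimension-free form, to
\cite{AzmiKunisch2020}.

\begin{lemma}\label{lem:truncated}
Let $A$ be symmetric with $0\preceq A\preceq DI$ and $D\ge1$. Suppose
that $\beta_j\ge0$ and
\[
  y_{j+1}=\frac{\beta_jI-A}{\max\{\beta_j,2\}}\,y_j,
  \qquad
  y_j^TAy_j\le\beta_{j+1}\norm{y_j}^2,
  \qquad j\ge0.
\]
Then $\norm{y_j}\le D^4\norm{y_0}$ for all $j$.
\end{lemma}

\begin{proof}
Normalize $\norm{y_0}=1$, and let $\Pi_\ell$ be the spectral projector
of $A$ for $[0,\ell]$. We show that
\begin{equation}\label{eq:band}
  \norm{\Pi_\ell y_j}\le\ell^4,\qquad j\ge0,\quad\ell\ge1.
\end{equation}
For $\ell\le2$ this holds because the multipliers on $[0,2]$ have
modulus at most one. It suffices to prove \eqref{eq:band} for a given
$\ell>2$, assuming it at all levels in $[1,3\ell/4]$. Put
\[
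  Z_j=\ell^{-4}\norm{(\Pi_\ell-\Pi_{3\ell/4})y_j},\qquad
  r_j=\frac{\ell}{\max\{\beta_j,1\}},\qquad
  q_j=\max\{1,r_j-1\}.
\]
The $j$th multiplier has modulus at most $q_j$ on $[0,\ell]$; for
$\beta_j<1$, use $\ell/2\le\ell-1$. Hence $Z_{j+1}\le q_jZ_j$.

Suppose that $q_{j+1}>1$. Then $\beta:=\max\{\beta_{j+1},1\}<\ell/2$,
and $y_j^T(A-\beta I)y_j\le0$ gives
\[
  \tfrac14\ell^9Z_j^2\le\beta\norm{\Pi_\beta y_j}^2\le\beta^9.
\]
Since $(r-1)^4r^{-9/2}$ is maximal on $[1,\infty)$ at $r=9$,
\begin{equation}\label{eq:lookahead}
  Z_jq_{j+1}^4\le2(r_{j+1}-1)^4r_{j+1}^{-9/2}
  \le\frac{2\cdot8^4}{3^9}<\frac12.
\end{equation}

We claim that $Z_jq_j^2\le1/2$ for all $j$. Initially
$Z_0q_0^2\le\ell^{-2}$. If the claim holds at $j$, then
$Z_jq_{j+1}^4\le1/2$, either by \eqref{eq:lookahead} or because
$q_{j+1}=1$. Therefore
\[
  (Z_{j+1}q_{j+1}^2)^2\le(Z_jq_j^2)(Z_jq_{j+1}^4)\le\tfrac14.
\]
In particular $Z_j\le1/2$, and
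$\norm{\Pi_\ell y_j}^2\le\bigl((3/4)^8+1/4\bigr)\ell^8\le\ell^8$.
\end{proof}

\subsection{Comparison with the spectral endpoints}

Fix $k\ge1$ and numbers $m_j\in[a,b]$. Define
\[
  P_k(\lambda)=\prod_{j<k}\Bigl(1-\frac\lambda{m_j}\Bigr),\qquad
  L=\frac1k\sum_{j<k}\Bigl(1-\frac a{m_j}\Bigr),\qquad
  U=\frac1k\sum_{j<k}\Bigl(\frac b{m_j}-1\Bigr).
\]
The averages $L$ and $U$ are nonnegative and satisfy
\begin{equation}\label{eq:budget}
  \kappa L+U=\kappa-1.
\end{equation}
For $0<z\le\kappa-1$ and $\ell\ge0$, put
\[
  E(z,\ell)=z^k\e^{k(\ell/z-1)},\qquad
  C(z)=\bigl(2\e(\kappa-1)/z\bigr)^4.
\]

\begin{proposition}\label{prop:endpoints}
Let $g_{j+1}=(I-H/m_j)g_j$ with $m_j\in[a,b]$, and let
$0<z\le\kappa-1$.
\begin{enumerate}
\item[\textnormal{(i)}]
One has $\norm{g_k}\le E(z,\max\{L,U\})\norm{g_0}$.
\item[\textnormal{(ii)}]
If $g_j^THg_j\le m_{j+1}\norm{g_j}^2$ for all $j$, then
$\norm{g_k}\le C(z)E(z,L)\norm{g_0}$.
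\item[\textnormal{(iii)}]
If $g_j^THg_j\ge m_{j+1}\norm{g_j}^2$ for all $j$, then
$\norm{g_k}\le C(z)E(z,U)\norm{g_0}$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use
\begin{equation}\label{eq:tangent}
  \max\{\ell,z/\e\}\le z\e^{\ell/z-1},\qquad\ell\ge0.
\end{equation}
If $\lambda=(1-s)a+sb$ with $s\in[0,1]$, then
$|1-\lambda/m_j|\le(1-s)(1-a/m_j)+s(b/m_j-1)$. The AM--GM inequality
gives $|P_k(\lambda)|\le\max\{L,U\}^k$, and (i) follows from
\eqref{eq:tangent}.

For (ii), let $\gamma=az/\e$ and set
\[
  A=\frac{2(H-aI)}\gamma,\quad
  \beta_j=\frac{2(m_j-a)}\gamma,\quad
  w_j=\frac{\max\{m_j-a,\gamma\}}{m_j},\quad
  y_j=\frac{g_j}{w_0\cdots w_{j-1}}.
\]
Lemma~\ref{lem:truncated} applies with $D=2\e(\kappa-1)/z$ and gives
$\norm{g_k}\le C(z)|w_0\cdots w_{k-1}|\norm{g_0}$. Since
$|w_j|\le\max\{1-a/m_j,z/\e\}$, \eqref{eq:tangent} bounds the product by
$E(z,L)$. For (iii), argue in the same way with
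$A=2(bI-H)/\gamma$, $\beta_j=2(b-m_j)/\gamma$, and
$w_j=-\max\{b-m_j,\gamma\}/m_j$.
\end{proof}

\section{The cost of a spectral weight}\label{sec:cost}

We use the conjugacy of \cite{YangYuanSharp2026,YangYuanCone2026},
which can be read off from \eqref{eq:orbit}: $(g_j)$ is a $W$-orbit
exactly when $(W^{1/2}g_j)$ is an $I$-orbit with the same $m_j$.

\subsection{A hidden third component}

If $g_0$ has components of equal size at two eigenvalues and no
others, and $m_0$ is their midpoint, then BB1 keeps $m_j=m_0$ forever
\cite{BarzilaiBorwein1988,LiSun2021}. This \emph{balanced orbit} is
unstable; Gu studies it in the presence of a small third component
\cite{Gu2026}. We obtain orbits that stay close to it by solving the
recurrence backward.

\begin{lemma}\label{lem:backward}
Let $t\ge1$, $k\ge1$, and $A=\diag(-1,1,t)$. There are nonzero vectors
$y_0,\ldots,y_k\in\R^3$ and numbers $\xi_0,\ldots,\xi_k\in(-1,1)$ with
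\begin{equation}\label{eq:model}
  y_{j+1}=(\xi_jI-A)y_j,\qquad
  \xi_{j+1}=\frac{y_j^TAy_j}{y_j^Ty_j},\qquad 0\le j<k,
\end{equation}
such that, with $\zeta_j=\log\frac{1+\xi_j}{1-\xi_j}$,
\begin{equation}\label{eq:backward-bounds}
  \sum_{j=0}^k|\zeta_j|\le\frac12,
  \qquad
  y_{0,1}^2+y_{0,2}^2\le1000\,t^{2k}y_{0,3}^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $\varepsilon=1/120$, and start from
\[
  \xi_{k-1}=\xi_k=0,\qquad
  y_{k-1}=\bigl(1,\sqrt{1-\varepsilon/t},\sqrt\varepsilon/t\bigr),
  \qquad y_k=-Ay_{k-1}.
\]
These data satisfy \eqref{eq:model} for $j=k-1$. Suppose that the
sequences have been constructed from an index $j\le k-1$ onward, with
$\Sigma_j:=\sum_{i=j}^k|\zeta_i|\le1/2$. Step $i$ multiplies
$|y_{i,3}/y_{i,1}|$ by $(t-\xi_i)/(1+\xi_i)$, which lies between
$t\e^{-|\zeta_i|}$ and $t\e^{|\zeta_i|}$. Hence
\begin{equation}\label{eq:ratio}
  \varepsilon/\e\le t^{2(k-i)}\,y_{i,3}^2/y_{i,1}^2\le\e\varepsilon,
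  \qquad j\le i<k.
\end{equation}
The numbers $\delta_i:=(t-1)y_{i,3}^2/y_{i,1}^2$ therefore satisfy
\begin{equation}\label{eq:forcing}
  \sum_{i=j}^{k-1}\delta_i\le\frac{\e\varepsilon}{t+1}<\frac1{81}.
\end{equation}

Let $j\ge1$. For $|\zeta|\le\log2$, put
$\xi=\tanh(\zeta/2)\in[-1/3,1/3]$ and $y=(\xi I-A)^{-1}y_j$. The forms
$Q_\pm(y)=y^T(I\pm A)y$ obey
\begin{align*}
  (1-\xi)^2Q_+(y)
  &=Q_+(y_j)-(t+1)\Bigl[1-\Bigl(\frac{1-\xi}{t-\xi}\Bigr)^2\Bigr]y_{j,3}^2,\\
  (1+\xi)^2Q_-(y)
  &=Q_-(y_j)+(t-1)\Bigl[1-\Bigl(\frac{1+\xi}{t-\xi}\Bigr)^2\Bigr]y_{j,3}^2.
\end{align*}
The last terms have moduli at most $6(t-1)y_{j,3}^2$ and
$3(t-1)y_{j,3}^2$. Also
$Q_\pm(y_j)=(1\pm\xi_{j+1})\norm{y_j}^2\ge\frac23y_{j,1}^2$, so the
relative corrections are at most $9\delta_j$ and $9\delta_j/2$. Using
$|\log(1+s)|\le2|s|$ for $|s|\le1/2$, we get
\[
  \log\frac{Q_+(y)}{Q_-(y)}=\zeta_{j+1}+2\zeta+\eta_j(\zeta),
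  \qquad|\eta_j(\zeta)|\le27\delta_j,
\]
with $\eta_j$ continuous. The Rayleigh quotient of $y$ equals $\xi_j$
exactly when this logarithm equals $\zeta_j$. Because
$|\zeta_j|+|\zeta_{j+1}|+27\delta_j\le5/6<2\log2$, the intermediate
value theorem supplies a solution $\zeta=\zeta_{j-1}$. Let
$\xi_{j-1}$, $y_{j-1}$, and $\eta_j$ be the corresponding values.

With the convention $\zeta_{k+1}=\eta_k=0$, we now have
$2\zeta_{i-1}=\zeta_i-\zeta_{i+1}-\eta_i$ for $j\le i\le k$. Two
consecutive equations give
\[
  4\zeta_{i-1}=-\zeta_{i+1}-\zeta_{i+2}-2\eta_i-\eta_{i+1},
  \qquad j\le i<k.
\]
Summing moduli and using \eqref{eq:forcing} yields
$4\Sigma_{j-1}\le2\Sigma_{j-1}+1$. Thus $\Sigma_{j-1}\le1/2$, and the
construction reaches $j=0$. Finally,
$2y_{0,2}^2\le Q_+(y_0)\le2Q_-(y_0)\le4y_{0,1}^2$. Together with
\eqref{eq:ratio} and $3\e/\varepsilon<1000$, this proves
\eqref{eq:backward-bounds}.
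\end{proof}

\subsection{The worst case after \texorpdfstring{$k$}{k} steps}

Let $G_k(\kappa,K)$ be the supremum of $\norm{g_k}/\norm{g_0}$ over all
dimensions, all $H$ of condition number $\kappa$, all spectral weights
with $\kappa_2(W)\le K$, and all $W$-orbits. Let $G_k^\uparrow(\kappa,K)$
be the same supremum with $\omega$ nondecreasing. The latter class
includes the powers $H^\tau$ with $\tau\ge0$ and $\kappa^\tau\le K$.

\begin{theorem}\label{thm:cost}
Let $\kappa>1$, $K\ge1$, and $k\ge1$. Put $t=K^{1/(2k)}$ and
$C_\kappa=(2\e(\kappa+1))^4$. Then
\begin{align}
  \frac1{60}\Bigl(\frac{t(\kappa-1)}{t+\kappa}\Bigr)^k
  &\le G_k(\kappa,K)
  \le C_\kappa\Bigl(\frac{t(\kappa-1)}{t+\kappa}\Bigr)^k,
  \label{eq:cost}\\
  \frac1{60}\Bigl(\frac{t(\kappa-1)}{t\kappa+1}\Bigr)^k
  &\le G_k^\uparrow(\kappa,K)
  \le C_\kappa\Bigl(\frac{t(\kappa-1)}{t\kappa+1}\Bigr)^k.
  \label{eq:cost-up}
\end{align}
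Each lower bound is realized on a $3\times3$ matrix that depends only on
$\kappa$ and $t$.
\end{theorem}

\begin{proof}
Take a $W$-orbit with $\norm{g_0}=1$. Parts (ii) and (iii) of
Proposition~\ref{prop:endpoints} both apply to $W^{1/2}g_j$, and
returning to $g_j$ costs at most $\sqrt K=t^k$. Choose
$z=(\kappa-1)/(t+\kappa)$ and $s=\kappa/(t+\kappa)$. Applying part (i)
directly to $g_j$ as well, we have
\[
  \norm{g_k}\le t^kC(z)E(z,\min\{L,U\}),
  \qquad
  \norm{g_k}\le E(tz,\max\{L,U\}).
\]
The geometric mean of these bounds with weights $s$ and $1-s$ is
\[
  C(z)^s(tz)^k
  \exp\Bigl[k\Bigl(\frac{\kappa\min\{L,U\}+\max\{L,U\}}{\kappa-1}-1\Bigr)\Bigr].
\]
The exponential is at most one by \eqref{eq:budget}. Weighted AM--GM
gives $C(z)^s=(2\e\kappa/s)^{4s}\le(2\e\kappa+1)^4\le C_\kappa$. This
proves the upper bound in \eqref{eq:cost}.

If $\omega$ is nondecreasing, Chebyshev's sum inequality gives
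$g_j^THg_j\le m_{j+1}\norm{g_j}^2$, so part (ii) applies to $g_j$
itself. With $z=(\kappa-1)/(t\kappa+1)$ and $s=t\kappa/(t\kappa+1)$,
\[
  \norm{g_k}\le
  \bigl(C(tz)E(tz,L)\bigr)^s\bigl(t^kC(z)E(z,U)\bigr)^{1-s}
  =\Bigl(\frac{2\e\kappa}{s}\Bigr)^{4s}
   \Bigl(\frac{2\e}{1-s}\Bigr)^{4(1-s)}(tz)^k,
\]
where the equality uses \eqref{eq:budget}. Weighted AM--GM again bounds
the prefactor by $C_\kappa$.

For the lower bounds, take $a=1$, $b=\kappa$, and the sequences of
Lemma~\ref{lem:backward}. Set $H=\bar mI+hA$, where
\[
  h=\frac{b-a}{1+t},\ \ \bar m=a+h\quad\text{for \eqref{eq:cost}},
  \qquad
  h=-\frac{b-a}{1+t},\ \ \bar m=b+h\quad\text{for \eqref{eq:cost-up}}.
\]
Thus $H=\diag(a,a+2h,b)$ or $H=\diag(b,b+2h,a)$. The matrix
$W=\diag(1,1,1/K)$ is a spectral weight, since the eigenvalues are
distinct unless $K=1$. In the second case it is nondecreasing.

Let $g_0=W^{-1/2}y_0$ and $m_0=\bar m+h\xi_0\in[a,b]$. By conjugacy and
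\eqref{eq:model}, the resulting $W$-orbit has $m_j=\bar m+h\xi_j$ for
$j\le k$. Since $|h|<\bar m$, step $j$ multiplies the modulus of the
third component by
\[
  \frac{|h|(t-\xi_j)}{\bar m+h\xi_j}
  \ge\frac{|h|t}{\bar m}\,\e^{-|\zeta_j|}.
\]
Moreover $g_{0,3}=t^ky_{0,3}$, so \eqref{eq:backward-bounds} gives
\[
  \frac{\norm{g_k}}{\norm{g_0}}
  \ge\frac{1}{\sqrt{1001\e}}\Bigl(\frac{|h|t}{\bar m}\Bigr)^k
  \ge\frac1{60}\Bigl(\frac{|h|t}{\bar m}\Bigr)^k.
\]
The two values of $|h|t/\bar m$ are the bases in \eqref{eq:cost} and
\eqref{eq:cost-up}.
\end{proof}

\begin{corollary}\label{cor:frontier}
Fix $\kappa>1$, $\theta\ge0$, and $\rho>0$. Every $H$ of condition number
$\kappa$ admits a constant $C_H$ in \eqref{eq:estimate} if and only if
\eqref{eq:frontier} holds, and then $C_H=C_\kappa$ suffices.

For $\rho=c_\kappa$, the least such $\theta$ is $\kappa/(2\kappa+2)$. It
is $1/(2\kappa+2)$ if only nondecreasing weights are allowed. For each
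$\theta<1/2$ and all sufficiently large $\kappa$, some $3\times3$ matrix
of condition number $\kappa$ admits no constant in \eqref{eq:estimate}
even with $\rho=1$.
\end{corollary}

\begin{proof}
By the upper bound in \eqref{eq:cost}, the condition
\begin{equation}\label{eq:envelope}
  \rho\ge\sup_{t\ge1}\frac{t^{1-2\theta}(\kappa-1)}{t+\kappa}
\end{equation}
is sufficient. To see that it is necessary, fix $t$, take $K=t^{2k}$, and
let $k\to\infty$ in the lower bound; the matrix stays fixed.

The function in \eqref{eq:envelope} has a strictly concave logarithm as
a function of $\log t$. For $2\theta\ge\kappa/(\kappa+1)$ its maximum is
$c_\kappa$, at $t=1$. For $0<2\theta<\kappa/(\kappa+1)$ its maximum is
$\Gamma_\kappa(2\theta)>c_\kappa$, at $t=\kappa(1-2\theta)/(2\theta)$.
For $\theta=0$ the supremum is $\kappa-1$. This gives
\eqref{eq:frontier}.

For nondecreasing weights the denominator in \eqref{eq:envelope} becomes
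$t\kappa+1$, and $t=1$ is the maximizer exactly when
$2\theta\ge1/(\kappa+1)$. The last assertion holds because
$\Gamma_\kappa(2\theta)\to\infty$ as $\kappa\to\infty$ for fixed
$\theta<1/2$.
\end{proof}

\section{Weight-uniform \texorpdfstring{$R$}{R}-linear convergence}
\label{sec:uniform}

\begin{definition}
Let $\widehat a_k(H)$ be the supremum of $\norm{g_k}/\norm{g_0}$ over all
spectral weights $W$ and all $W$-orbits. The \emph{weight-uniform
growth radius} is
$\widehat r(H):=\limsup_{k\to\infty}\widehat a_k(H)^{1/k}$.
\end{definition}

Each $\widehat a_k(H)$ is at most $(\kappa-1)^k$. Hence
\eqref{eq:estimate} holds with $\theta=0$ and some $\rho<1$ exactly when
$\widehat r(H)<1$. Since $g_k=P_k(H)g_0$ and conjugacy preserves $P_k$,
an upper bound on $\widehat a_k(H)$ follows from a bound on
$|P_k(\lambda)|$, $\lambda\in\sigma(H)$, along all $I$-orbits $(v_j)$ with
$v_k\ne0$.

\subsection{A self-similar stepsize pattern}

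\begin{lemma}\label{lem:probe}
Let $\lambda\in\sigma(H)$, and let $(v_j)$ be an $I$-orbit orthogonal to
the eigenspace of $\lambda$, with $v_k\ne0$. Its polynomial satisfies
$|P_k(\lambda)|\le\widehat a_k(H)$.
\end{lemma}

\begin{proof}
Let $e_\lambda$ be a unit eigenvector for $\lambda$. Take
$\omega(\lambda)=\delta^4$, $\omega=1$ elsewhere,
$g_0=e_\lambda+\delta v_0$, and the same $m_0$. Then
$W^{1/2}g_0=\delta(v_0+\delta e_\lambda)$. As $\delta\downarrow0$, the
first $k$ stepsizes tend to those of $(v_j)$ by continuity, and
$\norm{g_k}/\norm{g_0}\to|P_k(\lambda)|$.
\end{proof}

For a balanced orbit, the lemma gives
\begin{equation}\label{eq:balanced}
  \widehat r(H)\ge\Bigl|1-\frac{2\lambda}{\lambda_1+\lambda_2}\Bigr|
  \qquad\text{for distinct }\lambda,\lambda_1,\lambda_2\in\sigma(H).
\end{equation}
The next construction tracks logarithmic sizes of components, as in the
simplified model of Dai and Fletcher \cite{DaiFletcher2005} and the
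analysis of Gu \cite{Gu2026}.

\begin{proposition}\label{prop:self-similar}
For any four distinct eigenvalues $\lambda,\lambda_1,\lambda_2,\lambda_3$
of $H$, in any order,
\begin{equation}\label{eq:self-similar}
  \widehat r(H)^5\ge
  \Bigl|1-\frac\lambda{\lambda_1}\Bigr|^3
  \Bigl|1-\frac\lambda{\lambda_2}\Bigr|
  \Bigl|1-\frac\lambda{\lambda_3}\Bigr|.
\end{equation}
\end{proposition}

\begin{proof}
For $h\in\R^3$ with distinct entries, let $i(h)$ be the position of the
smallest entry, and let $\Delta(h)>0$ be the gap between the two
smallest. With $e_i$ the coordinate vectors, consider
\begin{equation}\label{eq:depth}
  h_{j+2}=h_{j+1}+2\Delta(h_j)\,e_{i(h_j)}.
\end{equation}
The polynomial $(6-u)(10u-u^2-2)-5u-2$ equals $22$ at $u=4$ and $-4$ at
$u=5$. Fix a root $u\in(4,5)$ and put $w=10u-u^2-2\in(22,23)$. Starting
from the first two rows below, \eqref{eq:depth} gives
\[
\begin{array}{c|c|c|c}
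 j&h_j&i(h_j)&\Delta(h_j)\\\hline
 0&(0,\ u,\ 1)&1&1\\
 1&(0,\ u,\ w)&1&u\\
 2&(2,\ u,\ w)&1&u-2\\
 3&(2u+2,\ u,\ w)&2&u+2\\
 4&(4u-2,\ u,\ w)&2&3u-2\\
 5&(4u-2,\ 3u+4,\ w)&&\\
 6&(4u-2,\ 9u,\ w)&&
\end{array}
\]
By the choice of $u$ and $w$,
\[
  h_5=(4u-2)(1,1,1)+(6-u)(0,1,u),\qquad
  h_6=(4u-2)(1,1,1)+(6-u)(0,w,u).
\]
Thus $(h_5,h_6)$ arises from $(h_0,h_1)$ by exchanging the last two
coordinates, scaling by a positive number, and adding a common constant.
These operations commute with \eqref{eq:depth}. So every $h_j$ has
distinct entries, and $i(h_j)$ repeats the word $1,1,1,2,2,1,1,1,3,3$.

Use as coordinates three unit eigenvectors for
$\lambda_1,\lambda_2,\lambda_3$. For small $\varepsilon>0$, take the
$I$-orbit in their span with
\[
  v_0=(1,\varepsilon^u,\varepsilon),\qquad
  m_0=\lambda_3+\varepsilon^{w-1}(\lambda_1-\lambda_3)\in[a,b].
\]
We claim that $|v_{j,l}|\asymp\varepsilon^{h_{j,l}}$ as
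$\varepsilon\downarrow0$, with constants depending on $j$ and $H$. This is
clear for $j=0,1$. Assume it for $j$ and $j+1$, and let $i=i(h_j)$. In
\[
  m_{j+1}-\lambda_i
  =\sum_{l\ne i}(\lambda_l-\lambda_i)\frac{v_{j,l}^2}{\norm{v_j}^2},
\]
the two terms have different orders, so
$|m_{j+1}-\lambda_i|\asymp\varepsilon^{2\Delta(h_j)}$. Step $j+1$ therefore
multiplies component $i$ by a factor of this order and the other two by
factors of order one. This proves the claim for $j+2$.

It follows that $m_0\to\lambda_3$ and $m_{j+1}\to\lambda_{i(h_j)}$. For
fixed $N$, the number $|P_{10N}(\lambda)|$ thus tends to the $2N$th power
of the right side of \eqref{eq:self-similar}. By Lemma~\ref{lem:probe},
this power is at most $\widehat a_{10N}(H)$. Now let $N\to\infty$.
\end{proof}

\subsection{A five-step inequality}

In this subsection, $a<\mu<b$ and $\sigma(H)\subset\{a\}\cup[\mu,b]$.
Put $p=b/a-1$ and $q=b/\mu-1$. The number $\widehat\rho$ in
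\eqref{eq:rho-hat} lies in $(q,p)$ and satisfies
$\widehat\rho^{\,5}\ge p^3q^2$, so
\[
  M_+:=\log(p/\widehat\rho)>0,\qquad
  M_-:=\log(\widehat\rho/q)\ge\tfrac32M_+.
\]
For $m\in(a,b]$, define
\[
  d(m):=\log\frac{\max\{\mu-m,0\}}{m-a}\in[-\infty,\infty).
\]
Thus $d(m)>0$ means that $m<(a+\mu)/2$.

\begin{lemma}\label{lem:rules}
Let $(v_j)$ be an $I$-orbit with $v_k\ne0$. Then $d_j:=d(m_{j+1})$ is
defined for $0\le j\le k-2$. Whenever all indices lie in this range,
\begin{align}
  d_j\ge0&\ \Longrightarrow\ d_{j+2}\le d_{j+1}-2d_j,\label{eq:rule1}\\
  d_j+d_{j+1}\ge0&\ \Longrightarrow\ d_{j+3}\le-d_{j+1}-2d_j.\label{eq:rule2}
\end{align}
\end{lemma}

\begin{proof}
If $m_{j+1}=a$, then $Hv_j=av_j$ and $v_{j+2}=0$. This is excluded for
$j\le k-2$. Let $V_\lambda$ be the squared norm of the component of $v_j$
at $\lambda$. Then
\begin{equation}\label{eq:odds}
  \e^{d_j}=
  \frac{\max\bigl\{(\mu-a)V_a-\sum_{\lambda\ge\mu}(\lambda-\mu)V_\lambda,\ 0\bigr\}}
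       {\sum_{\lambda\ge\mu}(\lambda-a)V_\lambda}.
\end{equation}
Suppose $V_a$ is kept fixed and every other $V_\lambda$ is multiplied by a
number at least $c$, where $c\ge1$. Then the right side of
\eqref{eq:odds} is at most $1/c$ times its previous value.

The vector $v_{j+2}$ is a nonzero multiple of
$(m_{j+1}-a)^{-1}(m_{j+1}I-H)v_{j+1}$. This operator fixes the component
at $a$. If $d_j$ is finite, it multiplies each other squared component
by at least $\e^{2d_j}$. Taking $c=\e^{2d_j}$ proves \eqref{eq:rule1}.
Composing two such operators and taking $c=\e^{2(d_j+d_{j+1})}$ proves
\eqref{eq:rule2}.
\end{proof}

\begin{lemma}\label{lem:psi}
There is an increasing function $\psi:[-\infty,\infty)\to[-M_-,M_+)$,
concave on $[0,\infty)$ and with $\psi(0)=0$, such that
\begin{align}
  \psi(-cs)&\le-c\,\psi(s),
  &&s\ge0,\quad c\in\{1,\tfrac32\},\label{eq:psi-odd}\\
  |1-\lambda/m|&\le\widehat\rho\,\e^{\psi(d(m))},
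  &&\lambda\in[\mu,b],\quad m\in(a,b].\label{eq:psi-bound}
\end{align}
\end{lemma}

\begin{proof}
We first show that $r_0:=2b/(a+\mu)-1\le\widehat\rho$. Put
$X=(\mu-a)/(2b-a-\mu)$ and $Y=(\mu-a)/(\mu+a)$. Both lie in $(0,1)$, and
\[
  r_0=\frac YX,\qquad
  p=r_0\frac{1+X}{1-Y},\qquad
  q=r_0\frac{1-X}{1+Y},\qquad
  1-\frac ab=r_0\frac{1+X}{1+r_0}.
\]
If $r_0>1-a/b$, then $Y>X^2$, and so
\[
  \frac{p^3q^2}{r_0^5}
  =\frac{(1+X)(1-X^2)^2}{(1-Y)(1-Y^2)^2}
  \ge\frac1{(1-X)(1+X^2)^2}\ge\frac1{1-X^4}>1.
\]
Thus $r_0\le\widehat\rho$ in every case.

Parametrize $m\in(a,\mu)$ by $b/m-1=\widehat\rho\,\e^y$, with
$y\in(-M_-,M_+)$. Then $d(m)=F(y)$, where
\[
  F(y)=\log\frac{\e^y-\e^{-M_-}}{\e^{M_+}-\e^y}+\log\frac\mu a,
  \qquad
  F'(y)=1+\frac1{\e^{M_-+y}-1}+\frac1{\e^{M_+-y}-1}.
\]
The function $F$ increases onto $\R$, and $r_0\le\widehat\rho$ means that
$F(0)\ge0$. Let $\psi$ be the inverse of $F-F(0)$, with
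$\psi(-\infty)=-M_-$. For $m<\mu$ we have
$y=\psi(d(m)-F(0))\le\psi(d(m))$ and $|1-\lambda/m|\le b/m-1$. For
$m\ge\mu$ we have $|1-\lambda/m|\le q=\widehat\rho\,\e^{-M_-}$. This
proves \eqref{eq:psi-bound}.

The derivative $F'$ is convex and symmetric about $(M_+-M_-)/2<0$. It
therefore increases on $[0,M_+)$, so $\psi$ is concave on $[0,\infty)$.
For $y\in[0,M_+)$ and $c\in\{1,3/2\}$, the inequality
$M_-\ge\frac32M_+$ places $-cy$ between $y$ and its mirror image
$M_+-M_--y$. Hence $F'(-cy)\le F'(y)$. Integration gives
$F(0)-F(-cy)\le c\,(F(y)-F(0))$, which is \eqref{eq:psi-odd} with
$y=\psi(s)$.
\end{proof}

\begin{theorem}\label{thm:radius}
Let $0<a<\mu<b$. If $H$ has extreme eigenvalues $a,b$ and no eigenvalue
in $(a,\mu)$, then, for every spectral weight $W$ and every $W$-orbit,
\begin{equation}\label{eq:uniform}
  \norm{g_k}\le\kappa^4\,\widehat\rho^{\,k}\norm{g_0},\qquad k\ge0.
\end{equation}
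The factor $\widehat\rho$ is optimal for this class already in dimension
four:
\begin{equation}\label{eq:optimal}
  \sup_{\mu<\nu<b}\widehat r\bigl(\diag(a,\mu,\nu,b)\bigr)=\widehat\rho.
\end{equation}
\end{theorem}

\begin{proof}
Let $k\ge1$, and take an $I$-orbit with $v_k\ne0$. We show that
\begin{equation}\label{eq:sum}
  \sum_{j=0}^{k-2}\psi(d_j)\le3M_+.
\end{equation}
As long as at least five terms remain, we remove an initial block with
nonpositive sum. Relabel the first five remaining values
$d_0,\ldots,d_4$. There are four cases.
\begin{enumerate}
\item
If $d_0\le0$, remove this term.
\item
If $d_0>0\ge d_1$, then $d_2\le-d_0$ by \eqref{eq:rule1}. By
\eqref{eq:psi-odd} with $c=1$, the first three terms have nonpositive
sum.
\item
If $d_0,d_1>0\ge d_2$, then $d_3\le-d_0$ by \eqref{eq:rule2}. When
$d_2\le-d_1$, remove four terms. Otherwise $d_1+d_2>0$, so
\eqref{eq:rule2} gives $d_4\le-d_2-2d_1\le-d_1$, and we remove five. In
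both situations \eqref{eq:psi-odd} with $c=1$ offsets the two positive
terms.
\item
If $d_0,d_1,d_2>0$, then $d_0+d_2\le d_1$ by \eqref{eq:rule1}, and
$d_3,d_4\le-d_1$ by \eqref{eq:rule2}. Concavity and \eqref{eq:psi-odd}
with $c=3/2$ give
\[
  \sum_{j=0}^4\psi(d_j)\le3\psi\bigl(\tfrac23d_1\bigr)+2\psi(-d_1)\le0.
\]
\end{enumerate}
At most four terms are left. By \eqref{eq:rule2}, at most three of them
are positive, and \eqref{eq:sum} follows.

For $\lambda\in[\mu,b]$, we have $|1-\lambda/m_0|\le p$. Thus
\eqref{eq:psi-bound} and \eqref{eq:sum} give
\[
  |P_k(\lambda)|\le p\,\widehat\rho^{\,k-1}\e^{3M_+}
  =(p/\widehat\rho)^4\widehat\rho^{\,k}\le\kappa^4\widehat\rho^{\,k},
\]
where we used $\widehat\rho\ge1-a/b=p/\kappa$. Also
$|P_k(a)|\le(1-a/b)^k$. This proves \eqref{eq:uniform}.

For \eqref{eq:optimal}, use \eqref{eq:self-similar} with
$(\lambda,\lambda_1,\lambda_2,\lambda_3)=(b,a,\mu,\nu)$ and let
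$\nu\downarrow\mu$. Then use \eqref{eq:balanced} with
$(\lambda,\lambda_1,\lambda_2)=(a,\nu,b)$ and let $\nu\uparrow b$. The
two limits are the two terms in \eqref{eq:rho-hat}.
\end{proof}

\subsection{Criteria for a given Hessian}

With only three eigenvalues, hiding one leaves the classical planar
recurrence $\nu_{j+2}=\nu_{j+1}-2\nu_j$
\cite{BarzilaiBorwein1988,Dai2013}, and the threshold changes.

\begin{proposition}\label{prop:three}
If $\sigma(H)=\{a,\mu,b\}$ with $a<\mu<b<a+\mu$, then $\widehat r(H)<1$.
\end{proposition}

\begin{proof}
Fix $\lambda\in\sigma(H)$, and call the other eigenvalues
$\lambda',\lambda''$. Put
\[
  m(\nu)=\frac{\lambda'\e^\nu+\lambda''}{\e^\nu+1},\qquad
  \phi(\nu)=\log\bigl(|1-\lambda/m(\nu)|+\eta\bigr).
\]
The hypothesis gives $\lambda<\lambda'+\lambda''$ and
$|\lambda-\lambda'||\lambda-\lambda''|<\lambda''\lambda'$. We can
therefore fix $\eta>0$ with $\phi(0)<0$ and
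$\phi(\infty)+\phi(-\infty)<0$.

Compactify $\R^2$ to a disc by adding the circle of directions. The map
$J(\nu,\nu')=(\nu',\nu'-2\nu)$ extends continuously. Its eigenvalues are
$\sqrt2\,\e^{\pm\mathrm i\vartheta}$, and $\vartheta/\pi$ is irrational
because $2\cos2\vartheta=-3/2$ is not an algebraic integer. Nonzero
points of the plane escape to the circle, on which $J$ is conjugate to an
irrational rotation. Every invariant probability measure is thus a
mixture of the point mass at zero and one atomless, antipodally
symmetric measure on the circle.

The bounded function $(\nu,\nu')\mapsto\phi(\nu)$ extends continuously to
the disc except at two boundary points. Its integrals against the two
measures are $\phi(0)$ and $(\phi(\infty)+\phi(-\infty))/2$. It therefore
has a continuous majorant $\Phi$ whose two integrals are negative. For
some $N\ge2$, the sum $\sum_{i<N}\Phi\circ J^i$ is negative on the whole
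disc. Otherwise, a weak limit of empirical measures would be invariant
and give $\Phi$ a nonnegative integral. By compactness and the uniform
continuity of $\phi$, there are $c,\delta>0$ such that
\begin{equation}\label{eq:pseudo}
  \sum_{i<N}\phi(\nu_i)\le-c
  \quad\text{whenever}\quad
  |\nu_{i+2}-\nu_{i+1}+2\nu_i|\le\delta\ \text{ for }0\le i<N-2.
\end{equation}

Take an $I$-orbit with $v_k\ne0$, and let $z_j,z_j',z_j''$ be the norms
of its components at $\lambda,\lambda',\lambda''$. For
$\varepsilon\in(0,1)$, let $\tau$ be the first $j<k$ with
$z_j\ge\varepsilon\min\{z_j',z_j''\}$, or $\tau=k$ if there is none. For
$j<\tau$, the number $\nu_j=2\log(z_j'/z_j'')$ is finite, and
\[
  m_{j+1}-\lambda'
  =(\lambda''-\lambda')\frac{(z_j'')^2}{\norm{v_j}^2}
   \bigl(1+O(\varepsilon^2)\bigr).
\]
The same holds with the primes exchanged, and the implied constants
depend only on $H$. Hence $m_{j+1}=m(\nu_j)+O(\varepsilon^2)$, and
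$\nu_{j+2}=\nu_{j+1}-2\nu_j+O(\varepsilon^2)$ for $j+2<\tau$. Fix
$\varepsilon$, depending only on $H$, so small that
$\log|1-\lambda/m_{j+1}|\le\phi(\nu_j)$ and \eqref{eq:pseudo} applies.
Then
\[
  |P_\tau(\lambda)|\le C\e^{-c\tau/N},
\]
where $C$ denotes constants depending only on $H$. If $\tau\ge k-1$,
this bounds $|P_k(\lambda)|$ geometrically.

Let $\tau\le k-2$. Two components of $v_\tau$ have norm at most
$z_\tau/\varepsilon$. If $\lambda_*$ is the remaining eigenvalue, then
\[
  |m_{\tau+1}-\lambda_*|\norm{v_\tau}
  \le\norm{(H-\lambda_*I)v_\tau}\le Cz_\tau.
\]
Thus $\norm{v_{\tau+2}}\le Cz_\tau$, and in particular $z_\tau>0$.
Theorem~\ref{thm:cost} with $K=1$, applied from time $\tau+2$, gives
$z_k\le Cc_\kappa^{k-\tau}z_\tau$. Consequently
\[
  |P_k(\lambda)|=|P_\tau(\lambda)|\,z_k/z_\tau
  \le C\max\{\e^{-c/N},c_\kappa\}^k.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:criteria}
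Let $\mu$ be the second smallest distinct eigenvalue of $H$, and put
$\Theta=(b/a-1)^3(b/\mu-1)^2$.
\begin{enumerate}
\item[\textnormal{(i)}]
If $\Theta<1$, then $\widehat r(H)<1$. This includes every $H$ with
exactly two distinct eigenvalues.
\item[\textnormal{(ii)}]
If $H$ has exactly three distinct eigenvalues, then $\widehat r(H)<1$ if
and only if $b<a+\mu$.
\item[\textnormal{(iii)}]
If $H$ has at least four distinct eigenvalues and $\Theta\ge6$, then
$\widehat r(H)\ge1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) follows from Theorem~\ref{thm:radius}; if $\mu=b$, apply it with
a slightly smaller $\mu$. If $b\ge a+\mu$, then \eqref{eq:balanced} gives
$\widehat r(H)\ge2b/(a+\mu)-1\ge1$. With Proposition~\ref{prop:three},
this proves (ii) and reduces (iii) to the case $b<a+\mu$.

In that case $pq<1$, so $p>\Theta\ge6$ and $q<1/6$. Choose an eigenvalue
$\nu\in(\mu,b)$. If $2/\nu\ge1/\mu+1/b$, then $b/\nu-1\ge q/2$, and
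\eqref{eq:self-similar} with $\lambda=b$, $\lambda_1=a$ gives
$\widehat r(H)^5\ge\Theta/2$. Otherwise $1-\mu/\nu>(1-\mu/b)/2$, and the
choice $\lambda=\mu$, $\lambda_1=a$ gives
\[
  \widehat r(H)^5
  \ge\frac12\Bigl(\frac\mu a-1\Bigr)^3\Bigl(1-\frac\mu b\Bigr)^2
  =\frac\Theta2\,\frac{(1-q/p)^3}{(1+q)^5}
  \ge3\Bigl(\frac{35}{36}\Bigr)^3\Bigl(\frac67\Bigr)^5>1.\qedhere
\]
\end{proof}

\begin{remark}
For $H=\diag(10,1000,1001,1005)$, any three eigenvalues satisfy the
strict triangle inequality. The weight factor can thus be deleted on
each three-dimensional coordinate subspace. It cannot be deleted on
$\R^4$, where \eqref{eq:self-similar} gives $\widehat r(H)^5>19$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

A fixed spectral weight leaves the growth radius of BB1 unchanged, but
its effect on the prefactor is real. For the class of Hessians with a
given condition number, \eqref{eq:frontier} lists every exponent and rate
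that can replace those of \cite{YangYuanCone2026}. When a gap above the
smallest eigenvalue is also prescribed, \eqref{eq:rho-hat} is the exact
rate with no weight factor.

Two questions are not settled here. The constants $1/60$ and $C_\kappa$
in Theorem~\ref{thm:cost} have not been optimized. For an individual
Hessian with at least four distinct eigenvalues,
Corollary~\ref{cor:criteria} does not decide the range $1\le\Theta<6$.
By \eqref{eq:optimal}, however, the constant $1$ in its sufficient
condition cannot be increased.

\begin{thebibliography}{99}
\small

\bibitem{AzmiKunisch2020}
B.~Azmi and K.~Kunisch.
Analysis of the Barzilai--Borwein step-sizes for problems in Hilbert spaces.
\emph{Journal of Optimization Theory and Applications}, 185:819--844, 2020.

\bibitem{BarzilaiBorwein1988}
J.~Barzilai and J.~M. Borwein.
Two-point step size gradient methods.
\emph{IMA Journal of Numerical Analysis}, 8(1):141--148, 1988.

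\bibitem{Dai2013}
Y.-H.~Dai.
A new analysis on the Barzilai--Borwein gradient method.
\emph{Journal of the Operations Research Society of China}, 1:187--198, 2013.

\bibitem{DaiFletcher2005}
Y.-H.~Dai and R.~Fletcher.
On the asymptotic behaviour of some new gradient methods.
\emph{Mathematical Programming}, 103:541--559, 2005.

\bibitem{DaiLiao2002}
Y.-H.~Dai and L.-Z.~Liao.
$R$-linear convergence of the Barzilai and Borwein gradient method.
\emph{IMA Journal of Numerical Analysis}, 22(1):1--10, 2002.

\bibitem{Gu2026}
R.~Gu.
Root-superlinear convergence of the three-dimensional Barzilai--Borwein
method and the choice of initial points.
Preprint, arXiv:2612.33496, 2026.

\bibitem{LiSun2021}
D.~Li and R.~Sun.
On a faster $R$-linear convergence rate of the Barzilai--Borwein method.
Preprint, arXiv:2101.00205, 2021.

\bibitem{Raydan1993}
M.~Raydan.
On the Barzilai and Borwein choice of steplength for the gradient method.
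\emph{IMA Journal of Numerical Analysis}, 13(3):321--326, 1993.

\bibitem{YangYuanLyapunov2026}
S.~Yang and Y.-X.~Yuan.
Lyapunov functions and $R$-linear convergence for quadratic
Barzilai--Borwein dynamics.
Preprint, arXiv:2609.12084, 2026.

\bibitem{YangYuanCone2026}
S.~Yang and Y.-X.~Yuan.
$R$-linear convergence of Barzilai--Borwein methods on strictly convex
quadratics via closed-cone homogeneous dynamics.
Preprint, arXiv:2609.12100, 2026.

\bibitem{YangYuanSharp2026}
S.~Yang and Y.-X.~Yuan.
The sharp worst-case asymptotic rate of the Barzilai--Borwein method in
$\mathbb R^d$ and Hilbert spaces.
Preprint, arXiv:2608.07839, 2026.

\end{thebibliography}
\end{document}
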